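# Second-order differentiability of probability functions: optimal growth condition and optimal dependence on the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the probability that a smooth scalar inequality $g(x,\xi)\le0$, convex in a standard Gaussian vector $\xi\in\mathbb R^m$, is satisfied. Under a Slater condition, we prove that this probability is twice continuously differentiable if the Hessian of $g$ is $o(\|z\|^{-m/2}e^{\|z\|^2/4})$, locally uniformly in $x$, and that $o$ cannot be replaced by $O$. We obtain the corresponding threshold at every higher order. We then estimate the derivatives themselves. Suppose that $\nabla_xg$ and the operator norm of $\nabla^2g$ are bounded, and that $\|\nabla_zg\|$ is bounded away from zero on $\{g=0\}$, all independently of $m$. Then the probability has gradient $O(m^{1/6})$ and Hessian $O(m^{1/3})$, and both exponents are optimal. For Student vectors with $\nu\ge1$ degrees of freedom, these estimates hold with $\min(m,\nu)$ in place of $m$.

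## 1 Introduction

A function $g:\mathbb R^n\times\mathbb R^m\to\mathbb R$ and a random vector $\xi\in\mathbb R^m$ define the probability function
$$\varphi(x):=\mathbb P[g(x,\xi)\le0].\tag{1}$$
Lower bounds on $\varphi$ express reliability requirements in optimization under uncertainty [9]. Algorithms for such problems depend on the existence of derivatives of $\varphi$, and also on their size, since a bound on the Hessian determines the admissible step lengths.

First-order theory is well developed. Uryasev [10] expressed the gradient by surface and volume integrals. For Gaussian $\xi$ and $g$ convex in its second argument, van Ackooij and Henrion [12] treated unbounded sets $\{z:g(x,z)\le0\}$ through a growth condition on $\nabla_xg$, which was later relaxed and generalized [5, 14]. At second order, van Ackooij and Malick [13] proved that $\varphi$ is $C^2$ if $g(x,0)<0$ and both $\nabla_xg$ and $\nabla^2g$ are $O(e^{\|z\|})$. Recently, van Ackooij, Chiu, de Oliveira and Pérez-Aros [11] gave conditions for Lipschitz continuity of $\nabla\varphi$ for a broad class of distributions. As far as we know, neither the optimal growth condition for $C^2$ regularity nor the dependence of $\nabla^2\varphi$ on $m$ has been determined.

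We strengthen the theorem of [13] in both respects. First, we remove its first-order growth condition, weaken $g(x,0)<0$ to a Slater condition, and replace its second-order growth condition by an optimal one. The result extends to every order $k\ge2$. Second, we show that for normalized data the Hessian of $\varphi$ has order at most $m^{1/3}$, and that this order is attained. Estimating the formula of [13] term by term gives only $m^{3/2}$. For the gradient we obtain the optimal order $m^{1/6}$, which is below the order $m^{1/4}$ given by the Gaussian perimeter of general convex sets [1, 8].

The paper is organized as follows. Section 2 states the assumptions and the main results. Section 3 proves differentiability and the upper bounds. Section 4 gives the examples that show optimality, and the extension to Student's law.

## 2 Differentiability and estimates under growth conditions

Throughout, $U\subset\mathbb R^n$ is open and $g:U\times\mathbb R^m\to\mathbb R$ is convex in its second argument. Unless stated otherwise, $\xi\sim\mathcal N(0,I)$. A nondegenerate law $\mathcal N(\bar\xi,LL^T)$ reduces to this case on replacing $g(x,z)$ by $g(x,\bar\xi+Lz)$. We write $\nabla^kg$ for the full $k$-th derivative in $(x,z)$. Norms are Euclidean norms or the induced operator norms. Put
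$$\omega_k(r):=(1+r)^{\frac{k(k-2)-2m}{k+2}}\exp\Big(\frac{r^2}{k+2}\Big),\qquad E(z):=\exp\Big(\frac{(\|z\|-\sqrt m)_+^2}{20}\Big).$$
In particular, $\omega_2(r)=(1+r)^{-m/2}e^{r^2/4}$.

**Assumptions 1 (growth conditions)**

(i) For $k\ge2$, the *growth condition of order $k$* holds if $g$ is $C^k$ and
$$\sup_{x\in U}\|\nabla^kg(x,z)\|=o\big(\omega_k(\|z\|)\big)\quad\text{as }\|z\|\to\infty.$$

(ii) For $a,b\ge0$, the *normalized condition with constants $a,b$* holds if $g$ is $C^2$, if $\|\nabla^2g(x,z)\|\le bE(z)$ on $U\times\mathbb R^m$, and if
$$\|\nabla_xg(x,z)\|\le aE(z),\qquad\|\nabla_zg(x,z)\|\ge1/E(z)\qquad\text{whenever }g(x,z)=0.$$

We use the spherical-radial decomposition centered at a point $z_0$ with $g(x,z_0)<0$. Let $\mu$ be the uniform probability on $\mathbb S^{m-1}$, let $\kappa=2^{1-m/2}/\Gamma(m/2)$, and set
$$\rho(x,v):=\sup\{r\ge0:g(x,z_0+rv)\le0\},\qquad\chi_v(r):=\kappa r^{m-1}e^{-\|z_0+rv\|^2/2}.$$
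Polar coordinates give
$$\varphi(x)=\int_{\mathbb S^{m-1}}e(x,v)\,d\mu(v),\qquad e(x,v):=\int_0^{\rho(x,v)}\chi_v(r)\,dr.\tag{2}$$
The set of finite directions is $F(x):=\{v:\rho(x,v)<\infty\}$. We denote by $\chi$ the density of $\|\xi\|$. In our normalization, the earlier result reads as follows.

**Theorem 1 (van Ackooij and Malick [13, Theorem 3])** *Let $g$ be $C^2$ with $g(\bar x,0)<0$, and let $L$ be the Cholesky factor of a positive definite correlation matrix. If $\|\nabla_xg(x,z)\|$ and $\|\nabla^2g(x,z)\|$ are $O(e^{\|Lz\|})$, uniformly for $x$ near $\bar x$, then $\varphi$ is $C^2$ near $\bar x$. Its Hessian is obtained by differentiating (2), with $z_0=0$, under the integral sign.*

Our first result contains Theorem 1.

**Theorem 2 (Optimal growth condition)** *Let $m\ge1$ and $k\ge2$.*

*(a) Let Assumption 1(i) hold, and let $g(\bar x,z_0)<0$ for some $\bar x\in U$ and $z_0\in\mathbb R^m$. Then $\varphi$ is $C^k$ near $\bar x$, with $\nabla^j\varphi(x)=\int_{F(x)}\nabla_x^je(x,v)\,d\mu(v)$ for $1\le j\le k$. In particular,*
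$$\nabla^2\varphi(x)=\int_{F(x)}\Big[\chi_v'(\rho)\,\nabla\rho\nabla\rho^T+\chi_v(\rho)\,\nabla^2\rho\Big]d\mu(v),\tag{3}$$
*where, with $p=\langle\nabla_zg,v\rangle$ and all derivatives of $g$ evaluated at $(x,z_0+\rho v)$,*
$$\nabla\rho=-\frac{\nabla_xg}{p},\qquad\nabla^2\rho=-\frac{\nabla_{xx}g+(\nabla_{xz}g\,v)\nabla\rho^T+\nabla\rho\,(\nabla_{xz}g\,v)^T+(v^T\nabla_{zz}g\,v)\nabla\rho\nabla\rho^T}{p}.$$

*(b) There is $g\in C^\infty(\mathbb R\times\mathbb R^m)$, convex in $z$, with $g(\cdot,0)=-1$ and $\sup_x\|\nabla^kg(x,z)\|=O(\omega_k(\|z\|))$, such that $\varphi$ is not $C^k$ on any neighbourhood of $0$.*

For instance, let $g(x,z)=\sum_{i=1}^N\exp\langle A_i(x),z\rangle-h(x)$ with $C^\infty$ data, which is a lognormal model with decision-dependent volatilities. Part (a) shows that $\varphi$ is $C^\infty$ wherever the Slater condition holds.

Our second result concerns the size of the derivatives.

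**Theorem 3 (Optimal dependence on the dimension)** *There are absolute constants $C,c,m_0>0$ with the following properties.*

*(a) Let Assumption 1(ii) hold, and put $P:=1+b+(b\sqrt m)^{1/3}$. Then $\varphi$ is $C^2$ on $U$, and for all $x\in U$*
$$\|\nabla\varphi(x)\|\le CaP,\qquad\|\nabla^2\varphi(x)\|\le C\big(a^2P^2+(1+a^2)bP\big).\tag{4}$$
*For fixed $a,b$, these bounds are $O(m^{1/6})$ and $O(m^{1/3})$, independently of $n$.*

*(b) For each $m\ge m_0$ there is a convex $G\in C^\infty(\mathbb R^m)$ such that $g(x,z)=G(z)-x$ satisfies $g(x,0)<0$ and Assumption 1(ii) on $U=(2,8)$, with $a=b=1$ and with $E$ replaced by $1$, and*
$$\sup_U|\varphi'|\ge c\,m^{1/6},\qquad\sup_U|\varphi''|\ge c\,m^{1/3}.$$

Part (a) also applies to every function covered by Theorem 1. Indeed, convexity gives $\|\nabla_zg(x,z)\|\ge|g(x,0)|/\|z\|$ where $g(x,z)=0$. Hence a positive multiple of $g$ satisfies Assumption 1(ii) near $\bar x$, for some $a$ and $b$.

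The estimate used in [13] is $p\ge|g(x,0)|/\rho$. Since (3) contains $p^{-3}$ and $\chi$ is concentrated near $\sqrt m$, that estimate leads to the order $m^{3/2}$ mentioned in the introduction.

## 3 Proof of differentiability and of the estimates

### 3.1 Differentiability

The main task is to show that the derivatives of $e$ tend to zero as $\rho\to\infty$. Formula (3) contains a product of three derivatives of $g$, so bounding them by a common envelope cannot go beyond the rate $e^{\|z\|^2/6}$. We gain by showing that convexity in $z$ forces $\nabla_xg$ to grow like the square root of the envelope.

Assume the hypotheses of Theorem 2(a). Choose $t_0,\delta>0$ such that the closed ball of radius $2t_0$ around $\bar x$ lies in $U$ and $g(\cdot,z_0)\le-\delta$ on it. Let $U_0$ be the open ball of radius $t_0$ around $\bar x$. For $x\in U_0$, $v\in F(x)$, a unit vector $u\in\mathbb R^n$ and $|t|\le t_0$, write
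$$\rho=\rho(x,v),\qquad w=z_0+\rho v,\qquad G(t,r)=g(x+tu,z_0+rv),\qquad p=\partial_rG(0,\rho).$$
By convexity, $p\ge\delta/\rho$. The implicit function theorem therefore shows that $\rho$ is $C^k$ where it is finite, and gives the expressions in Theorem 2.

Fix $\varepsilon\in(0,1)$ and put $M:=\varepsilon\,\omega_k(\|w\|)$. In this subsection, constants $C$ do not depend on $x,u,v,\varepsilon$. The phrase "for large $\rho$" refers to a threshold that may depend on $\varepsilon$, but not on $x,u,v$.

**Lemma 1 (Derivatives along a ray)** *Let $c=1/(4k+8)$. For large $\rho$, and for $|t|\le t_0$, $0\le r\le\rho$ and $i+j\le k$,*
$$|\partial_t^i\partial_r^jG(t,r)|\le CM\rho^{i+j-k}e^{-c\rho(\rho-r)},\tag{5}$$
$$|\partial_rG(0,r)|\le Cp\,(1+\rho-r).\tag{6}$$

*Proof* By assumption, $\|\nabla^kg(x+tu,z)\|\le C_\varepsilon+\varepsilon\omega_k(\|z\|)$ for all $z$. For large $\rho$ we have
$$Me^{-c\rho^2}\ge C_\varepsilon+\rho^{k+2}\tag{7}$$
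and
$$\|w\|^2-\|z_0+rv\|^2=(\rho-r)(\rho+r+2\langle z_0,v\rangle)\ge\rho(\rho-r)/2.$$
The ratio of $1+\|w\|$ to $1+\|z_0+rv\|$ lies between $e^{-(\rho-r)}$ and $e^{\rho-r}$. Hence $\omega_k(\|z_0+rv\|)\le\omega_k(\|w\|)e^{-c\rho(\rho-r)}$ for large $\rho$. This proves (5) when $i+j=k$. The other cases follow by repeated integration in $r$ from $0$. Each integration gains a factor $1/(c\rho)$, and the bounded initial values are absorbed by (7).

For $r>0$, convexity and $G(0,0)<0$ give
$$p\ge\partial_rG(0,r)\ge G(0,r)/r\ge-p(\rho-r)/r.$$
This proves (6) for $r\ge\rho/2$. For $r<\rho/2$, use $\partial_rG(0,r)\ge\partial_rG(0,0)\ge-C$ and $p\rho\ge\delta$. ∎

The next lemma applies Glaeser's inequality for nonnegative functions [4] to second differences in $r$.

**Lemma 2 (Square-root bound)** *Put $A:=(pM\rho^{1-k})^{1/2}$. For large $\rho$ we have $p\le CA$, and $|\partial_tG(0,r)|\le CA$ for all $r\in[\rho-1,\rho]$.*

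*Proof* By (5), $p\le CM\rho^{1-k}$, so $p\le CA$. By (7) and $p\ge\delta/\rho$, we also have $\rho\le CA$.

Let $I=\lceil\rho^2\rceil$, $h=r/I\in[1/(2\rho),1/\rho]$ and $r_i=r-ih$. For $1\le i<I$, set
$$\Delta_i(t):=G(t,r_{i-1})-2G(t,r_i)+G(t,r_{i+1})\ge0.$$
By (6), $\Delta_i(0)\le Cip/\rho$. By (5), both $\Delta_i$ and $|\Delta_i''|$ are bounded on $[-t_0,t_0]$ by $Q_i:=CM\rho^{2-k}e^{-ci/2}$. Since $\Delta_i\ge0$, Taylor's formula gives
$$|\Delta_i'(0)|\le\Delta_i(0)/t+tQ_i/2\qquad(0<t\le t_0).$$
Take $t=t_0(\Delta_i(0)/Q_i)^{1/2}$, or let $t\downarrow0$ if $\Delta_i(0)=0$. We obtain
$$|\Delta_i'(0)|\le C(\Delta_i(0)Q_i)^{1/2}\le CA\sqrt i\,e^{-ci/4}.$$
Summation by parts yields
$$G(t,r)=\sum_{i=1}^{I-1}i\,\Delta_i(t)+G(t,0)+I\big(G(t,h)-G(t,0)\big).$$
At $t=0$, the derivative of the sum is at most $CA$ in modulus. That of the remaining terms is at most $C(1+Ih)\le C\rho\le CA$. ∎

**Lemma 3 (Long rays)** *For $1\le j\le k$, we have $\nabla_x^je(x,v)\to0$ as $\rho(x,v)\to\infty$, uniformly over $x\in U_0$ and $v\in F(x)$.*

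*Proof* Introduce the scales
$$\ell:=(p/M)^{1/(k-1)}\le C/\rho,\qquad\tau:=p\ell/A\le C\ell.$$
Both are at most $1$ for large $\rho$. The function $\hat G(T,R):=G(\tau T,\rho+\ell R)/(p\ell)$ satisfies $\hat G(0,0)=0$ and $\partial_R\hat G(0,0)=1$. We claim that
$$|\partial_T^i\partial_R^j\hat G(0,0)|\le C\qquad(1\le i+j\le k).\tag{8}$$
On an interval of length $\ell$, the Landau–Kolmogorov inequality reads
$$\ell^j\sup|\psi^{(j)}|\le C_k\big(\sup|\psi|+\ell^{k-1}\sup|\psi^{(k-1)}|\big)\qquad(0\le j\le k-1).$$
Apply it on $[\rho-\ell,\rho]$ to $\partial_rG(0,\cdot)$ and to $\partial_tG(0,\cdot)$. Since $\ell^{k-1}M=p$, Lemmas 1 and 2 bound the right-hand side by $Cp$ and $CA$ respectively. This gives (8) for $i=0$ and $i=1$. For $i\ge2$, (5) bounds the left-hand side of (8) by
$$C\,\frac{\tau^2M\rho^{2-k}}{p\ell}\,(\tau\rho)^{i-2}(\ell\rho)^j=C(\tau\rho)^{i-2}(\ell\rho)^{j+1}\le C.$$

By (8) and implicit differentiation, the solution $R(T)$ of $\hat G(T,R)=0$ has derivatives of orders $1,\dots,k$ bounded by $C$ at $0$. Moreover,
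$$e(x+\tau Tu,v)=e(x,v)+\ell\int_0^{R(T)}\chi_v(\rho+\ell s)\,ds,$$
and $\ell^j|\chi_v^{(j)}(\rho)|\le C(\ell\rho)^j\chi_v(\rho)\le C\chi_v(\rho)$ for $j\le k$. Thus, for $1\le j\le k$,
$$|\partial_u^je(x,v)|\le C\ell\tau^{-k}\chi_v(\rho)=C\Big(\frac Mp\Big)^{\frac{k+2}2}\rho^{-\frac{k(k-1)}2}\chi_v(\rho)\le CM^{\frac{k+2}2}\rho^{\,m-\frac{k(k-2)}2}e^{-\|w\|^2/2}.$$
By the definition of $\omega_k$, the last expression is at most $C\varepsilon^{(k+2)/2}$. Since $\varepsilon$ and $u$ are arbitrary, polarization concludes the proof. ∎

The passage to infinite directions follows the idea of [13, Lemma 4].

*Proof (of Theorem 2(a))* The quantity $g(x,z_0+rv)$ is negative for $0\le r<\rho(x,v)$ and positive for $r>\rho(x,v)$. Hence $\rho:U_0\times\mathbb S^{m-1}\to(0,\infty]$ is continuous.

Put $e_0:=e-\int_0^\infty\chi_v$. For $1\le j\le k$, let $e_j:=\nabla_x^je$ where $\rho<\infty$, and $e_j:=0$ elsewhere. By Lemma 3, the functions $e_0,\dots,e_k$ are jointly continuous, and they vanish where $\rho=\infty$.

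Let $j<k$ and $\rho(x,v)=\infty$, and consider $x'$ with $\rho(x',v)<\infty$. Let $x''$ be the point of $[x,x']$ closest to $x'$ at which $\rho(\cdot,v)=\infty$. The mean value inequality on $[x'',x']$ gives
$$\|e_j(x',v)\|\le\|x'-x\|\max_{[x,x']}\|e_{j+1}(\cdot,v)\|=o(\|x'-x\|).$$
Therefore $\nabla_xe_j=e_{j+1}$ everywhere. Since the sphere is compact, (2) can be differentiated $k$ times under the integral sign, and the derivatives are continuous. ∎

### 3.2 Estimates

In this subsection, constants $C$ are absolute. To prepare for Section 4.3, we prove the two lemmas for a smooth, positive, radial density $f$ of $\xi$. We assume that $\nabla f(z)=-\lambda(z)f(z)z$ with $\lambda>0$, and that
$$f(z)\ge f(y)\,e^{-\lambda(y)(\|z\|^2-\|y\|^2)/2}\ \text{ for all }y,z,\qquad\lambda(y)\le2\lambda(z)\ \text{ if }\|y-z\|\le\tfrac12.\tag{9}$$
The Gaussian density satisfies this with $\lambda=1$.

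Let $K$ be a closed convex set bounded by a $C^2$ hypersurface $S$. Let $\mathbf n$ be the outer unit normal and $\kappa_i\ge0$ the principal curvatures. On $S$, define
$$H=\sum_i\kappa_i,\qquad h(y)=\langle y,\mathbf n(y)\rangle,\qquad D=H-\lambda h,\qquad d\sigma=f\,d\mathcal H^{m-1}.$$
We use this notation for $K(x)=\{z:g(x,z)\le0\}$ and $S(x)=\{z:g(x,z)=0\}$, assuming that $q:=\|\nabla_zg\|>0$ on $S(x)$. For a unit vector $u\in\mathbb R^n$, put
$$V=-\partial_ug/q,\qquad W=\nabla^2g\big[(u,V\mathbf n),(u,V\mathbf n)\big]/q.$$
Variation formulae of the following kind are classical; see, e.g., [10] and [2, Section 3]. We include a proof that covers $C^2$ data and unbounded sets.

**Lemma 4 (Surface representation)** *Let $g$ be $C^2$, with $q>0$ on $\{g=0\}$. Suppose that*
$$\int_{S(x)\cap\{\|y\|\ge R\}}\big(|V|+V^2+V^2|D|+|W|\big)\,d\sigma\to0\quad\text{as }R\to\infty,\tag{10}$$
*uniformly in $x\in U$ and $u$. Then $\varphi$ is $C^2$ on $U$, and*
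$$\partial_u\varphi(x)=\int_{S(x)}V\,d\sigma,\qquad\partial_u^2\varphi(x)=\int_{S(x)}(V^2D-W)\,d\sigma.\tag{11}$$

*Proof* First consider $J(x)=\int_{K(x)}\Psi\,dz$, with $\Psi$ smooth and compactly supported. We work locally in $x$. By a partition of unity we may assume that $q>0$ on the support of $\Psi$, because a part supported away from $\{g=0\}$ contributes a constant. Extend $\mathbf n$ as $\nabla_zg/q$.

Let $\Theta_\varepsilon$ be a mollification of $\mathbf 1_{(-\infty,0]}$, and let $J_\varepsilon=\int\Theta_\varepsilon(g)\Psi\,dz$. Differentiation and one integration by parts give
$$\partial_uJ_\varepsilon=\int\Theta_\varepsilon'(g)\,\Psi\,\partial_ug\,dz,\qquad\partial_u^2J_\varepsilon=\int\Theta_\varepsilon'(g)\Big[\Psi\,\partial_u^2g-\operatorname{div}_z\frac{\Psi(\partial_ug)^2\mathbf n}{q}\Big]dz.$$
The factors multiplying $\Theta_\varepsilon'(g)$ are continuous. Taking $g$ as a local coordinate, we see that these integrals converge locally uniformly in $x$, with $\Theta'_\varepsilon(g)\,dz$ replaced by $-q^{-1}d\mathcal H^{m-1}$ on $S(x)$. So $J$ is $C^2$. Using $\operatorname{div}\mathbf n=H$ and $\partial_{\mathbf n}q=\nabla_{zz}g[\mathbf n,\mathbf n]$, we find
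$$\partial_uJ=\int_{S(x)}V\Psi\,d\mathcal H^{m-1},\qquad\partial_u^2J=\int_{S(x)}\big[V^2(H\Psi+\partial_{\mathbf n}\Psi)-W\Psi\big]d\mathcal H^{m-1}.$$
Now take $\Psi(z)=f(z)\psi(z/R)$, where $\psi$ is a smooth cutoff equal to $1$ on the unit ball. As $R\to\infty$, $J$ tends to $\varphi$. By (10), its first and second derivatives converge uniformly to the expressions in (11). ∎

The next lemma is the key step. Nazarov [8] estimated Gaussian perimeters by combining polar coordinates with normal coordinates outside $K$. We use the same two coordinate systems, but we retain the curvature in the Jacobian and also follow the normals into $K$. Here $\mathbb B$ denotes the closed unit ball.

**Lemma 5 (Weighted mean curvature)** *Let $T\subset S$ be a Borel set and $\Lambda\ge0$. Suppose that at each $y\in T$ all $\kappa_i\le\Lambda$, and that $K$ contains a ball of radius $1/(1+\Lambda)$ tangent to $S$ at $y$. Then, for every $P\ge1+\Lambda$,*
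$$\int_T(P+|D|)\,d\sigma\le CP^2\int_{T+\mathbb B}(1+\lambda)f\,dz+\frac\Lambda P\,\sup_{y\in T}\lambda(y)\|y\|\chi(\|y\|).\tag{12}$$

*Proof* On $T$, define $s>0$ and $\theta\ge0$ by
$$s^2=(1+\Lambda)^2+\lambda+\Lambda H,\qquad\theta=|D|/s.$$

*Normal coordinates.* For $y\in T$ and $|t|\le1/(2s(y))$, the point $y$ is the unique point of $S$ nearest to $y+t\mathbf n(y)$. This follows from convexity if $t\ge0$, and from the inner ball if $t<0$. The map $(y,t)\mapsto y+t\mathbf n(y)$ is therefore injective on this set. Its Jacobian is $\prod_i(1+t\kappa_i)$.

Since $|t\kappa_i|\le1/2$, we have $\log(1+t\kappa_i)\ge t\kappa_i-t^2\kappa_i^2$. Also $\sum_i\kappa_i^2\le\Lambda H$. Together with (9), this gives
$$\frac{f(y+t\mathbf n)}{f(y)}\prod_i(1+t\kappa_i)\ge e^{tD-t^2s^2}\ge e^{tD-1/4}.$$
Furthermore,
$$\int_{|t|\le1/(2s)}e^{tD}\,dt\ge\frac{e^{\theta/4}}{4s}\ge\frac{(1+\theta)^3}{Cs}.$$
The change of variables formula and the second part of (9) yield
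$$\int_T(1+\lambda)\frac{(1+\theta)^3}{s}\,d\sigma\le C\int_{T+\mathbb B}(1+\lambda)f\,dz.\tag{13}$$

*Polar coordinates.* If $h(y)>0$, then $ty\notin K$ for all $t>1$. Hence $y\mapsto y/\|y\|$ is injective on $\{h>0\}$. Its Jacobian there is $h/\|y\|^m$. Consequently,
$$\int_T\lambda h_+\,d\sigma\le\sup_{y\in T}\lambda(y)\|y\|\chi(\|y\|).\tag{14}$$

*Combination.* Put $Q=P+\sqrt\lambda$. At points where $s\le4Q(1+\theta)$,
$$P+|D|\le4Q(1+\theta)^2\le16Q^2\frac{(1+\theta)^3}{s}\le32P^2(1+\lambda)\frac{(1+\theta)^3}{s}.$$
At points where $s>4Q(1+\theta)$,
$$\Lambda\lambda h=\Lambda H-\Lambda D\ge s^2-Q^2-Qs\theta\ge s^2/2,$$
and therefore
$$P+|D|\le s(1+\theta)\le\frac{s^2}{4P}\le\frac\Lambda P\,\lambda h_+.$$
Integrating these two bounds with (13) and (14) gives (12). ∎

*Proof (of Theorem 3(a))* Fix $x\in U$ and a unit vector $u$. For $j\ge0$, let
$$T_j=\{y\in S(x):j\le(\|y\|-\sqrt m)_+<j+1\},\qquad E_j=e^{(j+3)^2/10}.$$
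Then $E^2\le E_j$ on $T_j+2\mathbb B$. Thus $\|\nabla^2g(x,z)\|\le\Lambda q(y)$ for $y\in T_j$ and $\|z-y\|\le2$, where $\Lambda:=bE_j$. In particular $\kappa_i\le\Lambda$ on $T_j$, and for such $y,z$ Taylor's formula gives
$$g(x,z)\le q(y)\Big(\langle\mathbf n(y),z-y\rangle+\frac\Lambda2\|z-y\|^2\Big).$$
The right-hand side is nonpositive on the ball of radius $1/(1+\Lambda)$ centered at $y-\mathbf n(y)/(1+\Lambda)$. So Lemma 5 applies to $T_j$, and we use it with $PE_j$ in place of $P$.

Gaussian concentration gives $\mathbb P[\|\xi\|\ge\sqrt m+t]\le e^{-t^2/2}$ for $t\ge0$. The function $\log(r\chi(r))$ has second derivative at most $-1$ and is maximal at $\sqrt m$. By Stirling's formula,
$$r\chi(r)\le C\sqrt m\,e^{-(r-\sqrt m)^2/2}.$$
Put $\varepsilon_j=e^{-(j-1)^2/2}$. Since $b\sqrt m\le P^3$, (12) yields
$$\sigma(T_j)\le CPE_j\varepsilon_j,\qquad\int_{T_j}|D|\,d\sigma\le CP^2E_j^2\varepsilon_j.$$
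On $T_j$ we have $|V|\le aE_j$ and $|W|\le b(1+a^2)E_j^3$. The series $\sum_jE_j^4\varepsilon_j$ converges, so (10) holds. Summing over $j$ in (11) gives (4). ∎

## 4 Examples and extensions

### 4.1 An example with critical growth

*Proof (of Theorem 2(b))* Choose a smooth, convex, nondecreasing function $\vartheta$ that vanishes on $(-\infty,-\frac12]$, is affine on $[\frac12,\infty)$, and satisfies $\vartheta(0)=1$ and $\vartheta^{(k)}(0)\ne0$. Such a function is obtained by integrating a suitable nonnegative bump twice. Choose also a smooth $\psi\ge0$ supported in $[-1,1]$ and equal to $1$ near $0$. Constants below depend only on $k,m,\vartheta,\psi$.

For each large integer $j$, put
$$x_j=2^{-j},\qquad R=4^j,\qquad M=\omega_k(R),\qquad L=(MR^{4-k})^{1/2}\ge R.$$
With $t=x-x_j$, define
$$g_j(x,r)=\psi(Rt)\Big[(1-R^{-2}-M\eta^k)\,\vartheta\Big(\frac rR-1\Big)+\frac{(1+Lt)^2}{R^2}\,\vartheta\big(R(r-R)\big)+M\eta^k\,\vartheta\Big(\frac{r-R}\eta\Big)\Big].$$
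The parameter $\eta=\eta_j\in[0,1/R]$ satisfies $M\eta^k\le1/2$ and is chosen below. The last term is omitted if $\eta=0$. Let
$$g(x,z)=-1+\sum_jg_j(x,\|z\|).$$
The summands have disjoint supports in $x$. Each $g_j$ vanishes for $r\le R/2$ and is convex and nondecreasing in $r$. Hence $g$ is smooth and convex in $z$, and $g(\cdot,0)=-1$.

*Growth.* The derivatives of $z\mapsto\|z\|$ are bounded on $\{\|z\|\ge1\}$. It thus suffices to bound the derivatives of $g_j$ of order at most $k$ by $C\omega_k(r)$. For the first term, including the factor $\psi(Rt)$, they are at most $CR^k(1+r)$ and vanish unless $r\ge R/2$, which is enough.

The other two terms vanish unless $r\ge R-1/R$. We have $|\partial_t^i[\psi(Rt)(1+Lt)^2]|\le CL^2R^{i-2}$ and $R\eta\le1$. Therefore their derivatives of order at most $k$ are bounded by $CM(1+R(r-R)_+)$. This is at most $C\omega_k(r)$ for $r\ge R-1/R$, because $(\log\omega_k)'(r)\asymp r$ for large $r$.

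*Choice of $\eta$.* Near $x_j$, the set $K(x)$ is a centered ball whose radius $\rho(x)$ is smooth, with $\rho(x_j)=R$. For $\eta=0$,
$$p=\partial_rg_j(x_j,R)\asymp1/R,\qquad|\rho'(x_j)|=2L/(R^2p)\asymp L/R.$$
As $\eta\downarrow0$, all partial derivatives of $g_j$ of order at most $k$ at $(x_j,R)$ converge to their values for $\eta=0$, with one exception: the limit of $\partial_r^kg_j$ differs by $M\vartheta^{(k)}(0)$. By implicit differentiation, this derivative enters $\varphi^{(k)}(x_j)$ only through the term $-\chi(R)(\rho')^k\partial_r^kg_j/p$. Hence the limit of $\varphi^{(k)}(x_j)$ as $\eta\downarrow0$ and its value for $\eta=0$ differ by a quantity whose modulus is of order
$$\chi(R)\,MR\,(L/R)^k=\kappa\,M^{\frac{k+2}2}R^{\,m-\frac{k(k-2)}2}e^{-R^2/2}\asymp1.$$
So either $\eta_j=0$ or a small $\eta_j>0$ gives $|\varphi^{(k)}(x_j)|\ge c$, with $c>0$ independent of $j$. Since $x_j\to0$ and $\varphi=1$ on $(-\infty,0]$, the function $\varphi$ is not $C^k$ near $0$. ∎

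### 4.2 The distance to a random polyhedron

We construct a convex set whose distance from $\xi$ is concentrated, with fixed positive probability, in an interval of length $O(m^{-1/6})$ around $3$. The use of random half-spaces is due to Nazarov [8]; see [3, 7] for the version with Gaussian normals. In his construction the facets are at distance of order $m^{1/4}$ from the origin, and a typical point violates a bounded number of constraints. Here the facets are at distance about $m^{1/6}$, and a typical point violates a number of order $m^{1/3}$.

**Lemma 6 (Concentration of the distance)** *There are absolute constants $C,m_0$ such that the following holds for $m\ge m_0$. If a random vector $\xi\in\mathbb R^m$ satisfies $\mathbb P[\,|\|\xi\|-\sqrt m|\le4\,]\ge1/4$, then there is a polyhedron $K\ni0$ with*
$$\mathbb P\big[\,|\operatorname{dist}(\xi,K)-3|\le Cm^{-1/6}\big]\ge1/8.$$

*Proof* Put $\beta=m^{1/6}$. For a standard normal variable $Z$, for $y\ge1$ and $j\in\{1,2,4\}$,
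$$I_j(y):=\mathbb E(Z-y)_+^j=\frac{e^{-y^2/2}}{\sqrt{2\pi}}\int_0^\infty t^je^{-yt-t^2/2}\,dt\asymp y^{-j-1}e^{-y^2/2}.$$
Let $N=\lceil9/I_2(\beta)\rceil$, so that $N\le e^{\beta^2}$ for large $m$. Since $(\log I_2)'=-2I_1/I_2=O(y)$, every $y=\beta+O(\beta^{-2})$ satisfies
$$NI_1(y)=O(\beta),\qquad NI_2(y)=9+O(\beta^{-1}),\qquad NI_4(y)=O(\beta^{-2}).\tag{15}$$
Take independent vectors $\zeta_1,\dots,\zeta_N\sim\mathcal N(0,I/m)$, and let
$$K=\{y:\langle\zeta_i,y\rangle\le\beta\text{ for all }i\}.$$
Fix $z$ with $|\|z\|-\sqrt m|\le4$. By Fubini's theorem, it suffices to prove that $\operatorname{dist}(z,K)=3+O(\beta^{-1})$ with probability at least $1/2$.

Write $\zeta_i=t_iz/\|z\|^2+w_i$, where $t_i=\langle\zeta_i,z\rangle$. The $t_i$ are centered normal variables with standard deviation $1+O(\beta^{-3})$. The $w_i$ are independent of them, with law $\mathcal N(0,\Pi/m)$, where $\Pi$ is the projection onto $z^\perp$. For $\eta\in\{0,8\beta^{-2}\}$, put
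$$u_i=(t_i-\beta+\eta)_+,\qquad u=(u_1,\dots,u_N),\qquad w=\sum_iu_iw_i.$$
By (15), $\|u\|^2$ has mean $9+O(\beta^{-1})$ and variance $O(\beta^{-2})$, and $\sum_iu_i$ has mean $O(\beta)$. Given $(t_i)$, the vector $w$ has law $\mathcal N(0,\|u\|^2\Pi/m)$. The inequalities of Markov and Chebyshev show that, for each of the two values of $\eta$, with probability at least $0.9$,
$$\sum_iu_i=O(\beta),\qquad\|u\|=3+O(\beta^{-1}),\qquad\|w\|=3+O(\beta^{-1}).\tag{16}$$

*Lower bound.* Take $\eta=0$. Every $y\in K$ satisfies
$$\Big\langle\sum_iu_i\zeta_i,\,z-y\Big\rangle\ge\sum_iu_i(t_i-\beta)=\|u\|^2.$$
On the event (16),
$$\Big\|\sum_iu_i\zeta_i\Big\|\le\|w\|+\frac{\beta\sum_iu_i+\|u\|^2}{\|z\|}=3+O(\beta^{-1}).$$
Hence $\operatorname{dist}(z,K)\ge3-O(\beta^{-1})$.

*Upper bound.* Take $\eta=8\beta^{-2}$. On the event (16), put $y=z-\|u\|^2w/\|w\|^2$. Then $\|z-y\|=3+O(\beta^{-1})\le4$. Given $(t_i)$, each vector $\tilde w_i=w_i-u_iw/\|u\|^2$ is centered Gaussian, is independent of $w$, and has covariance at most $I/m$. Moreover,
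$$\langle\zeta_i,y\rangle=t_i-u_i-\langle\tilde w_i,z-y\rangle\le\beta-\eta-\langle\tilde w_i,z-y\rangle.$$
Condition on $(t_i)$ and $w$, which determine both $y$ and the event (16). On that event, the conditional probability that $y\notin K$ is at most
$$Ne^{-\eta^2m/32}=Ne^{-2\beta^2}\le e^{-\beta^2}.$$
The two bounds therefore hold together with probability at least $0.8-e^{-\beta^2}\ge1/2$. ∎

*Proof (of Theorem 3(b))* Chebyshev's inequality for $\|\xi\|^2$ gives $\mathbb P[\,|\|\xi\|-\sqrt m|\le2\,]\ge1/2$. Take $K$ from Lemma 6, and write $d_K=\operatorname{dist}(\cdot,K)$. The function $d_K^2/2$ is convex, and its gradient is $1$-Lipschitz and has norm $d_K$.

Let $G$ be the convolution of $d_K^2/2$ with a smooth probability density supported in $\beta^{-1}\mathbb B$. Then $G$ is smooth and convex, and
$$\|\nabla^2G\|\le1,\qquad|\sqrt{2G}-d_K|\le\beta^{-1},\qquad\|\nabla G\|\ge d_K-\beta^{-1}.$$
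For large $m$, it follows that $G(0)<2$ and that $\|\nabla G\|\ge1$ on $\{G\ge2\}$. Thus $g(x,z)=G(z)-x$ satisfies the stated assumptions, and $\varphi$ is $C^2$ on $(2,8)$ by part (a).

With probability at least $1/8$ we have $G(\xi)=9/2+O(\beta^{-1})$. By the mean value theorem, $\varphi'(x_1)\ge c\beta$ at some $x_1=9/2+O(\beta^{-1})$, with an absolute $c>0$. Since $0\le\varphi\le1$, there is $x_2\in[x_1,x_1+2/(c\beta)]$ with $\varphi'(x_2)\le c\beta/2$. Hence $\varphi''\le-c^2\beta^2/4$ at some point between $x_1$ and $x_2$. ∎

These arguments have a geometric consequence. Consider the convex sets with $C^2$ boundary that contain a tangent unit ball at every boundary point. Their largest Gaussian perimeter has order $m^{1/6}$. The upper bound is Lemma 5 with $\Lambda=1$ and $P=2m^{1/6}$. For the lower bound, the set $\{G\le x_1\}$ belongs to this class by Taylor's formula, and its perimeter is at least $\varphi'(x_1)$ by (11). Without the inner balls the order is $m^{1/4}$ [1, 8]. Bounds for parallel sets that need not be convex are given in [6].

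### 4.3 Estimates under Student's law

For a Student vector with a fixed number of degrees of freedom, the estimates become independent of the dimension.

**Theorem 4** *Let $\xi$ have density proportional to $(\nu+\|z\|^2)^{-(m+\nu)/2}$, with $\nu\ge1$, and put $d=\min(m,\nu)$. Let Assumption 1(ii) hold with $E$ replaced by $1$. Then $\varphi$ is $C^2$ on $U$, and (4) holds with an absolute constant $C$ and with $P=1+b+(b\sqrt d)^{1/3}$. For $a=b=1$ and large $d$, the resulting orders $d^{1/6}$ and $d^{1/3}$ are attained.*

*Proof* Here $\lambda(z)=(m+\nu)/(\nu+\|z\|^2)$. The first part of (9) holds because $\log f$ is a convex function of $\|z\|^2$. The second follows from $\nu\ge1$.

The variable $\nu/(\nu+\|\xi\|^2)$ has the beta law with parameters $\nu/2$ and $m/2$. Hence $\mathbb E\lambda(\xi)=1$. Put $\alpha=\nu/2+1$, $\gamma=m/2$ and $Y=\nu/(\nu+\|y\|^2)$. The same beta law gives
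$$\lambda(y)\|y\|\chi(\|y\|)=\frac{2Y^\alpha(1-Y)^\gamma}{B(\alpha,\gamma)}\le C\Big(\frac{\alpha\gamma}{\alpha+\gamma}\Big)^{1/2}\le C\sqrt d,$$
where we maximized at $Y=\alpha/(\alpha+\gamma)$ and used Stirling's formula. The left-hand side also tends to zero as $\|y\|\to\infty$.

As in the proof of Theorem 3(a), Lemma 5 applies to every Borel subset of $S(x)$, now with $\Lambda=b$. Taking $T=S(x)$ gives
$$\sigma(S(x))\le CP,\qquad\int_{S(x)}|D|\,d\sigma\le CP^2.$$
We have $|V|\le a$ and $|W|\le b(1+a^2)$, so taking $T=S(x)\cap\{\|y\|\ge R\}$ gives (10). Lemma 4 now yields the regularity and the bounds.

For optimality, let $\xi'$ consist of the first $m'=\lfloor d\rfloor$ coordinates of $\xi$. It has the law of $Z/\sqrt X$, where $Z\sim\mathcal N(0,I_{m'})$ and $\nu X$ is an independent chi-squared variable with $\nu$ degrees of freedom. The independent events $|\|Z\|-\sqrt{m'}|\le2$ and $|X-1|\le2/\sqrt\nu$ each have probability at least $1/2$. For large $d$, they together imply $|\|\xi'\|-\sqrt{m'}|\le4$. So Lemma 6 applies to $\xi'$, and the proof of Theorem 3(b) gives the lower bounds with a function $G$ of the first $m'$ coordinates. ∎
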